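# The Limits of Invariance-Based Inference in Linear Regression: Existence and Optimal Accuracy for Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for every design matrix, when an invariance of the errors permits finite-sample inference on regression coefficients in the presence of nuisance parameters. Under sign symmetry, informative inference at level $\alpha$ is possible if and only if the target stays identified after any $k=\lceil\log_2(1/\alpha)\rceil$ observations are deleted. For 95% confidence and a design in general position, the condition is $p\le n-5$. The same criterion holds for cluster-level symmetry and for independent errors with median zero, and we give the corresponding threshold for every finite orthogonal group. We then find the best accuracy of a confidence region valid under sign symmetry. It is determined by the largest leave-$k$-out standard error and the value of a semidefinite program. The bounds impose no condition on the design. When $\alpha$ is not a power of two and accuracy is required with high probability, they match up to constants depending only on $\alpha$. The main tool is a dimension-free inequality of Littlewood–Offord type.

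## 1 Introduction

We study the linear model

$$y=X\beta+\varepsilon, \tag{1}$$

where $X\in\mathbb R^{n\times p}$ is fixed and has arbitrary rank. The target is $\theta=A\beta$ for a given matrix $A\neq0$. When $\theta$ is a subvector of $\beta$, the hypothesis $H_0:\theta=0$ is a partial null.

Guo and Toulis (2023) analyze this model under the assumption that changing the signs of errors leaves their joint law unchanged. This allows arbitrary heteroskedasticity and tails, and it yields an exact test of the global null. For a partial null the errors cannot be recovered, and their residual test is valid only asymptotically. In regular designs their sufficient condition allows at most $o(n^{1/3})$ nuisance coefficients. They also ask whether the restriction $p<n$, common to power analyses of such tests, is intrinsic.

This leaves two basic questions. For which designs does the invariance support any informative finite-sample inference on $\theta$? When it does, how accurate can that inference be? We answer both without regularity conditions on $X$.

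### 1.1 Overview of Approach and Results

Let $b$ be the least number of observations whose deletion leaves $\theta$ unidentified. Some vector $Xc$ with $Ac\ne0$ is then supported on $b$ observations. Attach independent random signs to its entries and use the result as the error. With probability $2^{1-b}$ all the signs agree, and the error looks exactly like a change in $\theta$. Hence no informative procedure has level below $2^{1-b}$. We show that this is the only obstruction to existence.

**Results on existence.**

1. For every finite orthogonal group there is a critical level, determined by linear algebra, such that informative inference exists exactly at and above it. Whenever it exists, the classical least squares region with a larger critical value provides it (Theorem 1).
2. Under sign symmetry the critical level is exactly $2^{1-b}$. The best worst-case power against arbitrarily strong signals is exactly $\min\{1,\alpha2^{b-1}\}$ (Theorem 2).

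For worst-case power at a fixed design in general position, the limit on dimension is therefore $p\le n-\log_2(1/\alpha)$. Power in particular directions, or on average over random designs, can persist beyond this limit.

**Results on accuracy.**

3. We construct valid regions whose critical value depends only on $\alpha$ (Theorem 3). The simplest uses the jackknife standard error and the largest change in the estimate caused by dropping $k$ observations.
4. One of these regions is order-optimal among all valid regions, for every design (Theorem 4). For a scalar target and leverages bounded away from one, the cost of finite-sample validity is the factor by which $k$ deletions can inflate the standard error.
5. Among intervals whose half-width is a seminorm of the residuals, we also find the optimal expected length, for clusters of any size (Theorem 5).

### 1.2 Related Work

**Exact methods with nuisance coefficients.** Under exchangeability, the test of Lei and Bickel (2021) needs $n/p\ge1/\alpha-1$, and that of Wen, Wang and Wang (2022) needs $p<n/2$. Guan (2024) and Li, Zhou and Zhang (2026) study related permutation tests.

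Under symmetry, Hartigan (1970) and Canay, Romano and Shaikh (2017) combine estimates from disjoint subsamples, and Halkiewicz (2026) flips contrasts that remove fixed effects. If $m$ disjoint subsamples each identify $\theta$, then $b\ge m$. The converse fails badly: a generic design with $p>n/2$ has no two such subsamples, although $b=n-p+1$.

In the location model the threshold $2^{1-n}$ is known; see Lanke (1974) and Zinovev (2026). Efron (1969) studied Student's statistic under sign symmetry in that model.

**Gaussian errors with unknown variances.** Pötscher and Preinerstorfer (2021) give conditions under which finite critical values control size, and Theorem 1 is a counterpart for finite invariance groups. Hansen (2022) shows that the jackknife variance is never biased downward and bounds its coverage under normality. Our semidefinite program is a conservative relative of MINQUE (Rao, 1970) and of the estimator of Cattaneo, Jansson and Newey (2018).

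**Sensitivity to deletion.** Quantities like $b$ govern breakdown points in regression (Mili and Coakley, 1996). Broderick, Giordano and Meager (2020) propose dropping a few observations as a robustness check. Our results identify how many deletions matter for coverage: five at the 95% level.

**Anti-concentration.** Lemma 1 is a metric version of an argument of Odlyzko (1988). We combine it with theorems of Kleitman (1970), Carbery and Wright (2001), and Mossel, O'Donnell and Oleszkiewicz (2010).

## 2 Existence of Finite-Sample Inference

### 2.1 Setup

We assume that $\theta$ is identified, that is, $\ker X\subset\ker A$. Put

$$V=AX^+,\qquad M=I-XX^+,\qquad \hat\theta=Vy.$$

Then $\hat\theta-\theta=V\varepsilon$, and the residual vector is $My=M\varepsilon$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for Frobenius and nuclear norms.

Let $\mathcal G$ be a finite group of orthogonal matrices. An error law is *invariant* if $g\varepsilon\overset d=\varepsilon$ for all $g\in\mathcal G$.

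A confidence region $\mathcal C$ is a possibly randomized closed ball with measurable center and radius in $[0,\infty]$. Allowing other nonempty sets would change only constants. A region is *valid* at level $\alpha$ if $\mathbb P(\theta\notin\mathcal C)\le\alpha$ for every $\beta$ and every invariant law. A test of $H_0$ is valid if it has level $\alpha$ under every invariant law.

We assess performance under the reference law $\mathbb P_\beta=\mathcal N(X\beta,I)$. Let $\mathbb B(\theta,r)$ denote the closed ball of radius $r$ around $\theta$.

**Definition 1.** A region is *informative* if $\sup_\beta\mathbb P_\beta\{\mathcal C\not\subset\mathbb B(\theta,r)\}\to0$ as $r\to\infty$. A test $\psi$ is *informative* if its limiting power

$$\pi(\psi)=\lim_{r\to\infty}\ \inf_{\|A\beta\|\ge r}\mathbb E_\beta\psi$$

equals one.

These are weak requirements. Every finite region that is equivariant under $y\mapsto y+Xc$ is informative.

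### 2.2 A General Invariance

Call $\mathcal A\subset\mathcal G$ *confounding* if every nonempty $\mathcal A'\subset\mathcal A$ admits a vector $w$ such that

$$Mgw=0\ \text{ for all }g\in\mathcal A',\qquad Vgw\ne0\ \text{ for some }g\in\mathcal A'. \tag{2}$$

Let $\alpha_*$ be the largest value of $|\mathcal A|/|\mathcal G|$ over confounding sets.

**Theorem 1.** *For $\alpha\in(0,1]$, the following are equivalent.*

- *(a) $\alpha\ge\alpha_*$.*
- *(b) The region $\mathbb B(\hat\theta,t\|My\|)$ is valid for some finite $t$.*
- *(c) Some valid region is informative.*
- *(d) Some valid test of $H_0$ is informative.*

Proofs for this section are in Appendix A.

**Example 1 (Exchangeability).** Let $\mathcal G$ be the permutation group, with $n\ge3$. Suppose that the model has an intercept not involved in $\theta$, and that no difference $e_i-e_j$ of distinct basis vectors lies in the column space of $X$. The residual space then contains a vector $u$ with distinct entries.

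A vector $w$ satisfying (2) is nonconstant and orthogonal to $g^\top u$ for all $g\in\mathcal A'$. Pawlowski (2024) shows that at most $2\lfloor n/2\rfloor(n-2)!$ permutations of such a $u$ are orthogonal to a nonconstant vector. Thus $\alpha_*\le1/(n-1)$. In particular, one residual degree of freedom generically suffices for 95% confidence once $n\ge21$.

### 2.3 Sign Symmetry

Partition the observations into $J$ clusters. Singleton clusters give the setting of Guo and Toulis (2023). From now on, validity refers to the following invariance.

**Assumption 1 (Symmetry).** The law of $\varepsilon$ is unchanged when the errors in any one cluster are multiplied by $-1$.

A vector is *$k$-sparse* if it is supported on at most $k$ clusters. Define the *deletion number*

$$b=\min\{k:\ Xc\text{ is }k\text{-sparse for some }c\text{ with }Ac\ne0\}.$$

For a set $S$ of fewer than $b$ clusters, let $\hat\theta_{-S}=V_{-S}y$ be the least squares estimate computed without them. The largest leave-$k$-out standard error is

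$$\sigma_k=\max_{|S|\le k}\|V_{-S}\|,\qquad k<b.$$

For scalar $\theta$, $\sigma_0$ is the usual standard error at unit noise variance.

**Theorem 2.** *Under Assumption 1, $\alpha_*=2^{1-b}$. Moreover:*

*(a) If $b\ge2$, then*

$$\mathbb P\big\{\|\hat\theta-\theta\|>(4J+1)\,\sigma_{b-1}\|My\|\big\}\le2^{1-b}.$$

*For singleton clusters, this also holds for independent errors with median zero.*

*(b) The maximum of $\pi(\psi)$ over valid level-$\alpha$ tests is $\min\{1,\alpha2^{b-1}\}$. The maximum is the same if validity is required only for independent symmetric clusters with smooth densities.*

*Remarks.* Put $k=\lceil\log_2(1/\alpha)\rceil$. The condition $\alpha\ge2^{1-b}$ says that $\theta$ survives any $k$ deletions. At 90%, 95% and 99% confidence, $k$ equals 4, 5 and 7. For independent observations, parts (a) and (b) show that symmetry and the much weaker median assumption have the same threshold.

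Some requirement like Definition 1 is needed. In the location model, stretching an interval to contain a fixed point halves its miss probability (see arXiv:2612.40279), but such an interval can never exclude that point. ∎

**Example 2 (General position).** Let the clusters be singletons, let $p\le n$, and suppose every $p$ rows of $X$ are linearly independent. A nonzero $Xc$ has at most $p-1$ zeros. The basis dual to any $p$ rows attains this number, and one of its elements has $Ac\ne0$. Hence $b=n-p+1$ and $\alpha_*=2^{p-n}$ for every target.

**Example 3 (Networks and two-way fixed effects).** Suppose the observations are the edges of a graph, with $y_{uv}=\beta_u-\beta_v+\varepsilon_{uv}$, and let $\theta=\beta_1-\beta_2$. Then $b$ is the size of a minimum edge cut between vertices 1 and 2. By Menger's theorem, informative 95% inference exists exactly when six edge-disjoint paths join them.

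## 3 Optimal Confidence Regions under Sign Symmetry

The constant in Theorem 2(a) grows with the sample size, and $\|My\|$ may be the wrong scale. This section removes both defects. Fix $k\ge1$ and suppose $b>k$.

### 3.1 A Valid Procedure

Let $V_j$ consist of the columns of $V$ in cluster $j$. Call a symmetric matrix $B$ *conservative* if

$$BX=0\qquad\text{and}\qquad B_{jj}\succeq V_j^\top V_j\ \text{ for all }j,$$

where $B_{jj}$ is the diagonal block of cluster $j$. Then $y^\top By$ depends only on the residuals. Its mean is at least $\mathbb E\|\hat\theta-\theta\|^2$ under every block-diagonal error covariance. We allow $B$ to be indefinite.

Let $P_S$ be the orthogonal projection onto $\{Mw:\ w\text{ supported on }S\}$. Thus $\|P_Sy\|^2$ is the fall in the residual sum of squares when $S$ is deleted.

**Procedure 1: Leave-$k$-out confidence region.**

1. Choose a conservative matrix $B$, without using $y$.
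2. Compute
$$\Gamma(y)=\max_{|S|\le k}\ \max\big\{\|\hat\theta_{-S}-\hat\theta\|,\ \|B\|^{1/2}\|P_Sy\|,\ \|B\|^{-1/2}\|P_SBy\|\big\}.$$
If $B\succeq0$, the last two entries may be replaced by $(y^\top By)^{1/2}$.
3. Report $\mathbb B(\hat\theta,tL(y))$, where $L(y)=\max\{\Gamma(y),|y^\top By|^{1/2}\}$.

The jackknife variance is conservative (Appendix A.1). It gives the *jackknife version*

$$L(y)=\max\Big\{\max_{|S|\le k}\|\hat\theta_{-S}-\hat\theta\|,\ \Big(\sum_j\|\hat\theta_{-\{j\}}-\hat\theta\|^2\Big)^{1/2}\Big\}.$$

**Theorem 3.** *Under Assumption 1, there is a constant $C_k$ depending only on $k$ such that, for all $t>1$,*

$$\mathbb P\{\|\hat\theta-\theta\|>tL(y)\}\le2^{-k}+\frac{C_k}{t-1}.$$

*Remarks.* For $\alpha>2^{-k}$, the critical value $t=1+C_k/(\alpha-2^{-k})$ works for all sample sizes, designs, cluster sizes and target dimensions. By Theorem 2, the term $2^{-k}$ cannot be reduced when $b=k+1$. The proof in Appendix B gives $C_k$ polynomial in $2^k$. We have not tuned this constant for practical use. ∎

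### 3.2 Minimax Optimality

**Definition 2 (Optimal accuracy).** Let $r_*(\alpha,\ell)$ be the infimum of all $r$ for which some valid level-$\alpha$ region satisfies

$$\mathbb P_\beta\{\mathcal C\subset\mathbb B(\theta,r)\}\ge1-e^{-\ell}\qquad\text{for all }\beta. \tag{3}$$

This is the analogue of a detection radius: with probability $1-e^{-\ell}$, every value farther than $r$ from the truth is rejected. Define

$$\omega(\ell)^2=\min_{B\text{ conservative}}\big\{\operatorname{tr}B+\sqrt\ell\,\|B\|_F+\ell\|B\|\big\},\qquad \Psi_k(\ell)=\omega(\ell)+\sigma_k\sqrt\ell. \tag{4}$$

The minimization is a semidefinite program. Let $n_*$ be the largest cluster size and put $\ell_0=n_*+\log J$. For singleton clusters, $\ell_0=1+\log n$.

**Theorem 4.** *Let $2^{-k}<\alpha<2^{1-k}$. There are positive constants $c_\alpha,C_\alpha,\ell_\alpha$, depending only on $\alpha$, such that the following holds for every design, target and partition, and every $\ell\ge\ell_\alpha$.*

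*If $b\le k$, then $r_*(\alpha,\ell)=\infty$. If $b>k$, then*

$$c_\alpha\Psi_k(\ell)\ \le\ r_*(\alpha,\ell)\ \le\ C_\alpha\Psi_k(\ell+\ell_0).$$

*The upper bound is attained by Procedure 1 with a minimizer of (4) at $\ell+\ell_0$. This procedure satisfies the same bound for all independent errors with $\mathbb E e^{x\varepsilon_i}\le e^{x^2/2}$ for all $x$.*

*Remarks.* We have $\Psi_k(a\ell)\le\sqrt a\,\Psi_k(\ell)$ for $a\ge1$. Therefore

$$r_*(\alpha,\ell)\asymp_\alpha\omega(\ell)+\sigma_k\sqrt\ell\qquad\text{whenever }\ell\ge\max\{\ell_\alpha,\ell_0\}.$$

For singleton clusters and fixed $\ell$, the two bounds differ by at most a factor of order $\sqrt{\log n}$.

The two terms describe the two ways in which symmetric errors can escape notice in the residuals. At most $k$ errors can align and imitate a signal, which costs $\sigma_k\sqrt\ell$. The variances can also change in a pattern that the residuals barely register, which costs $\omega(\ell)$. The upper bound shows that no other mechanism costs more.

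Procedure 1 is scale equivariant, so the noise level need not be known. The theorem also describes the optimal accuracy at any nonsingular block-diagonal reference covariance, since whitening within clusters preserves Assumption 1. ∎

**Corollary 1.** *In the setting of Theorem 4, suppose $b>k$ and $M_{jj}\succeq\delta I$ for all $j$, where $\delta>0$. For $\ell\ge\max\{\ell_\alpha,\ell_0\}$,*

$$r_*(\alpha,\ell)\asymp_{\alpha,\delta}\|V\|_F+\sigma_k\sqrt\ell,$$

*and the jackknife version attains this order.*

For scalar $\theta$ this order is $\sigma_k\sqrt\ell$, compared with $\sigma_0\sqrt\ell$ when the errors are known to be standard Gaussian. Without the leverage bound, the term $\omega$ can dominate and indefinite matrices become necessary.

**Example 4 (High leverage).** Take singleton clusters and $N\ge2k$. For $1\le i,j\le N$, let

$$y_{j0}=\beta_j+\varepsilon_{j0},\qquad y_{ji}=\beta_j/N+\varepsilon_{ji},\qquad \theta=N^{-1/2}\sum_j\beta_j.$$

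Each group affected by $k$ deletions retains information at least $1/(2N)$, so $\sigma_k^2\le1+2k$.

In group $j$, let $u_j=(-1,1,\dots,1)/\sqrt{N+1}$, and let $\Pi_j$ project onto the contrasts among the last $N$ observations. The squared least squares weights are $N/(N+1)^2$ at $(j,0)$ and $1/\{N(N+1)^2\}$ elsewhere. Comparing diagonals shows that

$$B=\sum_j\Big(u_ju_j^\top-\frac{\Pi_j}{N+1}\Big)$$

is conservative. It has $\operatorname{tr}B\le2$, $\|B\|_F^2\le2N$ and $\|B\|=1$.

Conversely, $Me_{j0}=-u_j/\sqrt{N+1}$. Every conservative $B$ therefore has $u_j^\top Bu_j\ge1/2$ for all $j$, and so $\|B\|_F\ge\sqrt N/2$. Hence $r_*\asymp(\ell N)^{1/4}$ for $\max\{\ell_\alpha,\ell_0\}\le\ell\le N$. In contrast, every positive semidefinite conservative matrix has trace at least $N/2$, and the jackknife standard error is of order $\sqrt N$.

### 3.3 Expected Length

Let $\theta$ be scalar and write $V=v^\top$. The usual classical, robust and jackknife intervals have the form $\hat\theta\pm N(My)$ for a seminorm $N$. Within this class we can remove the logarithm and the dependence on cluster size. Define

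$$\omega_+^2=\min\{\operatorname{tr}B:\ B\succeq0\text{ conservative}\},\qquad W_k=\inf\ \mathbb E\max_{|S|\le k}|d_S^\top z|,$$

where $z\sim\mathcal N(0,I)$. The infimum is over families $(d_S)$ with $X^\top d_S=0$ and $d_S=-v$ on $S$. Equivalently, $\hat\theta+d_S^\top y$ is a linear unbiased estimator that ignores $S$.

**Theorem 5.** *Let $2^{-k}<\alpha<2^{1-k}$ and $b>k$. Over valid intervals $\hat\theta\pm N(My)$ with $N$ a seminorm,*

$$\inf_N\ \mathbb EN(Mz)\asymp_\alpha\omega_++W_k.$$

Theorems 4 and 5 and Corollary 1 are proved in Appendix C.

## 4 Concluding Remarks

Under sign symmetry, the same number of deletions governs both the existence and the accuracy of finite-sample inference. Several questions remain.

- Useful numerical critical values require sharper constants in Theorem 3.
- When $\alpha$ is a power of two, we settle existence but not accuracy.
- For fixed $\ell$ and singleton clusters, a gap of order $\sqrt{\log n}$ remains outside the class of Theorem 5.
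- We have no counterpart of Theorem 4 for exchangeable or median-zero errors.

# Appendix

## A Proofs of Theorems 1 and 2

### A.1 Notation and Preliminaries

Throughout, $z\sim\mathcal N(0,I_n)$, and $\xi_1,\xi_2,\dots$ are independent uniform signs, independent of everything else.

Under Assumption 1, multiplying the clusters of $\varepsilon$ by the $\xi_j$ preserves its law. After conditioning on the original errors, it suffices to prove coverage bounds for

$$\varepsilon=\sum_{j=1}^J\xi_jw_j, \tag{5}$$

with $w_j$ fixed and supported on cluster $j$.

For $|S|<b$, put $D_S=V_{-S}-V$. Both estimators are unbiased, so $D_SX=0$. Since $VM=0$, we have $D_S=D_SM=V_{-S}M$. Also $V_{-S}w=0$ when $w$ is supported on $S$. Thus

$$\|D_S\|\le\sigma_{|S|},\qquad Vw=-D_SMw=-D_Sw\quad\text{for }w\text{ supported on }S. \tag{6}$$

In particular, the jackknife matrix $\sum_jD_{\{j\}}^\top D_{\{j\}}$ is conservative.

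Suppose $x=Mx$ and $P_Sx=0$. Then $x$ vanishes on $S$ and is orthogonal to the columns of $X$, so both least squares fits to $x$ are zero. Hence

$$D_S=D_SP_S. \tag{7}$$

**Lemma 1.** *Let $\Gamma$ be a seminorm, $c$ a vector and $\lambda\ge0$. Suppose*

$$\mathbb P\Big\{\Gamma\Big(c+\sum_j\xi_jw_j\Big)\le\lambda\Big\}>2^{-k}.$$

*Then there are a set $S$ with $|S|\le k-1$ and vectors $w_j'\in w_j+\operatorname{span}\{w_i:i\in S\}$ such that $\Gamma(w_j')\le\lambda$ for all $j$.*

*Proof.* Choose $j_1,j_2,\dots$ for as long as possible, so that each $w_{j_i}$ has $\Gamma$-distance greater than $\lambda$ from the span of its predecessors.

Suppose $k$ indices can be chosen, and fix all other signs. Take two distinct patterns on the chosen indices, and let $j_i$ be the last index at which they differ. The two sums differ by $\pm2w_{j_i}$ plus a combination of its predecessors. This difference has seminorm greater than $2\lambda$. So at most one of the $2^k$ patterns gives $\Gamma\le\lambda$, contrary to the hypothesis.

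The selection therefore stops with at most $k-1$ indices. They form the required set, because seminorm distances to subspaces are attained in finite dimension. ∎

In the setting of (5), each $w_j'$ is $k$-sparse.

### A.2 Main Proofs

**Proof of Theorem 1.**

*(a) implies (b).* Suppose a nonempty set $\mathcal A'$ admits no $w$ as in (2). Then the kernel of $w\mapsto(Mgw)_{g\in\mathcal A'}$ lies in the kernel of $w\mapsto(Vgw)_{g\in\mathcal A'}$. For some finite $t$, it follows that

$$\max_{g\in\mathcal A'}\|Vgw\|\le t\max_{g\in\mathcal A'}\|Mgw\|\qquad\text{for all }w. \tag{8}$$

Choose one $t$ that works for all of the finitely many such sets.

For any vector $e$, the set $\{g:\|Vge\|>t\|Mge\|\}$ is confounding. Otherwise it contains a set $\mathcal A'$ satisfying (8), and an element of $\mathcal A'$ maximizing $\|Mge\|$ gives a contradiction. Averaging over the group yields $\mathbb P\{\|V\varepsilon\|>t\|M\varepsilon\|\}\le\alpha_*$.

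*(b) implies (c), and (c) implies (d).* The region in (b) is informative, because the law of $\|Vz\|+t\|Mz\|$ does not involve $\beta$. Given an informative region, reject when $0\notin\mathcal C$.

*(d) implies (a).* Let $\mathcal A$ be confounding. We partition it into $\mathcal A_1,\dots,\mathcal A_m$. At step $i$, apply (2) to the elements not yet assigned to obtain $w_i$. Let $\mathcal A_i$ consist of the unassigned elements with $Vgw_i\ne0$.

Take $\beta=0$ and $\varepsilon=G\sum_it_iw_i+z$, with $G$ uniform on $\mathcal G$. This law is invariant. Given $G=g\in\mathcal A_i$, we have

$$y=X\beta'+d+z,\qquad A\beta'=t_iVgw_i,\qquad d=g\sum_{j>i}t_jw_j.$$

By Cauchy–Schwarz applied to the Gaussian likelihood ratio, the conditional acceptance probability is at most

$$e^{\|d\|^2/2}\{\mathbb E_{\beta'}(1-\psi)\}^{1/2}.$$

If $\psi$ is informative, we can choose $t_m,t_{m-1},\dots,t_1$ successively so that all these bounds are below any given $\eta>0$. Validity then gives $\alpha\ge(1-\eta)|\mathcal A|/|\mathcal G|$. ∎

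**Proof of Theorem 2.**

*Part (a).* We treat the more general form

$$\varepsilon=\sum_j(\xi_j+\mu_j)w_j,\qquad|\mu_j|\le1.$$

This covers independent median-zero errors. Indeed, write $\varepsilon_j=F_j^{-1}(1/2+\xi_jU_j)$ with $U_j$ uniform on $(0,1/2)$. Given $U_j$, the two possible values lie weakly on opposite sides of zero.

Put $k=b-1$ and $\Gamma(x)=\sigma_k\|Mx\|$. By (6), $\|Vw\|\le\Gamma(w)$ for $k$-sparse $w$. Choose $\lambda$ with

$$\mathbb P\{\Gamma(\varepsilon)<\lambda\}\le2^{-k}<\mathbb P\{\Gamma(\varepsilon)\le\lambda\}.$$

Lemma 1 gives $\varepsilon=\sum_j(\xi_j+\mu_j)w_j'+Y$, where $Y$ and all the $w_j'$ are $k$-sparse. Consequently

$$\|V\varepsilon\|\le2J\lambda+\Gamma(Y)\le4J\lambda+\Gamma(\varepsilon).$$

On the event $\Gamma(\varepsilon)\ge\lambda$, this is at most $(4J+1)\Gamma(\varepsilon)$.

*Part (b).* Let $Xc$ be $b$-sparse with $Ac\ne0$, and let $w_j$ be its restriction to cluster $j$. Take $\beta=0$ and $\varepsilon=z+t\sum_j\xi_jw_j$. The clusters are independent and symmetric, with smooth densities. With probability $2^{1-b}$ the relevant signs agree, and then $y=\pm tXc+z$. Letting $t\to\infty$ gives $\alpha\ge2^{1-b}\pi(\psi)$.

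For $b\ge2$, the bound is attained by rejecting with probability $\min\{1,\alpha2^{b-1}\}$ when the region in (a) excludes zero. For $b=1$, the constant test attains it. Theorem 1 now gives $\alpha_*=2^{1-b}$. ∎

## B Proof of Theorem 3

We prove the following more general inequality.

**Proposition 1.** *Let $\Gamma$ be a seminorm and $B$ a symmetric matrix such that*

- *(C1) $\|Vw\|\le\Gamma(w)$ for all $k$-sparse $w$;*
- *(C2) $\|Vw\|^2\le w^\top Bw$ for all $1$-sparse $w$;*
- *(C3) $|w^\top Bx|\le\Gamma(w)\Gamma(x)$ for all $k$-sparse $w$ and all $x$.*

*Put $L(x)=\max\{\Gamma(x),|x^\top Bx|^{1/2}\}$. Under Assumption 1, for all $t>1$,*

$$\mathbb P\{\|V\varepsilon\|>tL(\varepsilon)\}\le2^{-k}+\frac{C_k}{t-1}.$$

In Procedure 1 we have $L(y)=L(\varepsilon)$. Condition (C1) follows from (6), and (C2) holds because $B$ is conservative. If $w$ is supported on $S$, then $Mw=P_Sw$. Since $B=MBM$,

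$$|w^\top Bx|\le\|P_Sw\|\,\|P_SBx\|,$$

which gives (C3). In the variant with $B\succeq0$, (C3) is the Cauchy–Schwarz inequality. Theorem 3 therefore follows from the proposition.

*Proof of Proposition 1.* Use (5), and put $a=2^{-k}$. Choose $\lambda$ with

$$\mathbb P\{L(\varepsilon)<\lambda\}\le a<\mathbb P\{L(\varepsilon)\le\lambda\}.$$

Since $\Gamma\le L$, Lemma 1 provides $k$-sparse vectors $w_j'$ with $\Gamma(w_j')\le\lambda$.

If $\lambda=0$, write $\varepsilon=\sum_j\xi_jw_j'+Y$ with $Y$ $k$-sparse. Then (C1) gives $\|V\varepsilon\|\le\Gamma(Y)=\Gamma(\varepsilon)$, and we are done. Otherwise rescale so that $\lambda=1$. Below, $K_1,K_2,\dots$ depend only on $k$.

**Step 1: the large terms.** Let $H=\{j:\Gamma(w_j)>1\}$ and $h=|H|$. Lemma 2, applied conditionally on the other signs, gives $h\le a^{-2}$. Write

$$\varepsilon_H=\sum_{j\in H}\xi_jw_j,\qquad\varepsilon_0=\varepsilon-\varepsilon_H.$$

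We have $\varepsilon_H=\sum_{j\in H}\xi_jw_j'+Y$, where $Y$ is $k$-sparse and $\Gamma(Y)\le\Gamma(\varepsilon_H)+h$. Apply (C1) and (C3) to each summand. For every sign pattern and every $x$,

$$\|V\varepsilon_H\|\le\Gamma(\varepsilon_H)+2h,\qquad|\varepsilon_H^\top Bx|\le\{\Gamma(\varepsilon_H)+2h\}\,\Gamma(x). \tag{9}$$

**Step 2: the seminorm of the small terms.** By independence, some possible value $c$ of $\varepsilon_H$ satisfies

$$\mathbb P\{L(c+\varepsilon_0)\le1\}>a. \tag{10}$$

Let $\mathcal F$ be the set of linear functionals with $|f|\le\Gamma$, so that $\Gamma=\max_{f\in\mathcal F}f$. Fix $f\in\mathcal F$ and put $s_f^2=\sum_{j\notin H}f(w_j)^2$.

Each $|f(w_j)|$ in this sum is at most one. By the Berry–Esseen theorem, $f(\varepsilon_0)$ falls in any interval of length two with probability at most $3/s_f$. Hence (10) gives

$$\sum_{j\notin H}f(w_j)^2\le K_1^2\quad\text{for all }f\in\mathcal F,\qquad K_1=3/a. \tag{11}$$

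Let $Z=\Gamma(c+\varepsilon_0)$, attained at $f_*\in\mathcal F$. Replacing $\xi_j$ by an independent copy $\xi_j'$ lowers $Z$ by at most $|\xi_j-\xi_j'|\,|f_*(w_j)|$. The Efron–Stein inequality and (11) give $\operatorname{Var}Z\le2K_1^2$. By (10) and Chebyshev's inequality,

$$\mathbb EZ\le1+K_1\sqrt{2/a}=:K_2.$$

Both $\Gamma(c)$ and $\Gamma(\varepsilon_0)$ are at most $\{\Gamma(c+\varepsilon_0)+\Gamma(c-\varepsilon_0)\}/2$. Since $\varepsilon_0$ is symmetric,

$$\Gamma(c)\le K_2,\qquad\mathbb E\Gamma(\varepsilon_0)\le K_2. \tag{12}$$

**Step 3: the effect of the small terms on the estimate.** Let $Q=(c+\varepsilon_0)^\top B(c+\varepsilon_0)$. With all sums over indices outside $H$,

$$Q=c^\top Bc+\sum_jw_j^\top Bw_j+2\sum_j\xi_jw_j^\top Bc+2\sum_{i<j}\xi_i\xi_jw_i^\top Bw_j.$$

For $j\notin H$, condition (C3) shows that $x\mapsto w_j^\top Bx$ belongs to $\mathcal F$. By (11) and (12), the squared coefficients of the monomials containing $\xi_j$ sum to at most $4(K_1^2+K_2^2)$.

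By (10), $\mathbb P(|Q|\le1)>a$. Lemma 3 therefore forces $\operatorname{Var}Q\le K_3^2$. Chebyshev's inequality then gives $|\mathbb EQ|\le1+K_3/\sqrt a$.

By (9) and (12), $|c^\top Bc|\le(K_2+2h)K_2$. Using (C2),

$$\mathbb E\|V\varepsilon_0\|^2=\sum_{j\notin H}\|Vw_j\|^2\le\mathbb EQ-c^\top Bc\le K_4^2.$$

**Step 4: conclusion.** By (9),

$$\|V\varepsilon\|\le L(\varepsilon)+R,\qquad R=\Gamma(\varepsilon_0)+2h+\|V\varepsilon_0\|,$$

and $\mathbb ER\le K_2+2a^{-2}+K_4=:C_k$. If $\|V\varepsilon\|>tL(\varepsilon)$, then either $L(\varepsilon)<1$ or $R>t-1$. The first event has probability at most $a$. The second has probability at most $C_k/(t-1)$ by Markov's inequality. ∎

## C Optimality Results

### C.1 The Dual of the Semidefinite Program

Suppose $b\ge2$. If $w$ is supported on cluster $j$ and $Mw=0$, then $Vw=0$, and $Bw=0$ whenever $B=MBM$. The $j$th constraint on $B$ may thus be restricted to the range of $M_{jj}$. On these ranges a large multiple of $M$ is strictly feasible, so Slater's condition holds. Feasible matrices have nonnegative trace, so the minimum in (4) is attained.

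Introduce a block-diagonal multiplier $\Sigma_1\succeq0$. The Lagrangian is

$$\operatorname{tr}(V\Sigma_1V^\top)+\sqrt\ell\,\|B\|_F+\ell\|B\|-\operatorname{tr}\{M(\Sigma_1-I)MB\}.$$

The dual ball of a sum of norms is the sum of their dual balls. Strong duality therefore provides $\Sigma_1$ such that

$$\operatorname{tr}(V\Sigma_1V^\top)=\omega(\ell)^2,\qquad M(\Sigma_1-I)M=E_1+E_2,\qquad\|E_1\|_F\le\sqrt\ell,\quad\|E_2\|_*\le\ell. \tag{13}$$

The same argument for $\omega_+$ gives a block-diagonal $\Sigma_+\succeq0$ with

$$v^\top\Sigma_+v=\omega_+^2,\qquad M\Sigma_+M\preceq M. \tag{14}$$

### C.2 Proof of Theorem 4

Put $\eta=(1-\alpha2^{k-1})/4>0$. Take $\ell_\alpha$ so large that, for all $\ell\ge\ell_\alpha$,

$$e^{-\ell}\le\eta,\qquad\frac{\eta\ell/2+\log2}{\ell-\log2}\le\eta.$$

Suppose $b\le k$. A valid region satisfying (3) with finite $r$ would give a test with $\pi\ge1-\eta>\alpha2^{b-1}$, contradicting Theorem 2. From now on let $b>k$.

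**Upper bound.** Let $\ell'=\ell+\ell_0$, and let $B$ attain (4) at $\ell'$. Procedure 1 is valid with a critical value $t$ depending only on $\alpha$. Its region lies within $\|V\varepsilon\|+tL(\varepsilon)$ of $\theta$.

The seminorm $\Gamma$ is a maximum of at most $3(J+1)^k$ terms $\|F\varepsilon\|$. By (6) and (7), each $F$ has rank at most $kn_*$ and operator norm at most $\sigma_k+\|B\|^{1/2}$.

The diagonal entries of $B$ are nonnegative and the error variances are at most one. Thus $0\le\mathbb E\varepsilon^\top B\varepsilon\le\operatorname{tr}B$. Also $\|V\|_F^2\le\operatorname{tr}B$.

By Lemma 4 and a union bound, with probability at least $1-e^{-\ell}$,

$$\Gamma(\varepsilon)\lesssim_k(\sigma_k+\|B\|^{1/2})\sqrt{\ell'},\qquad|\varepsilon^\top B\varepsilon|\lesssim_k\omega(\ell')^2,\qquad\|V\varepsilon\|\lesssim_k\sqrt{\operatorname{tr}B}+\sigma_0\sqrt{\ell'}.$$

Together these give the bound $C_\alpha\Psi_k(\ell')$.

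**Lower bound: locating the region.** Let a valid region satisfy (3) with $r<\infty$. Put $P=I-M$ and give $X\beta$ the prior $\mathcal N(0,\tau^2P)$. Under the reference errors, the posterior of $\theta$ is Gaussian with covariance $\tau^2VV^\top/(1+\tau^2)$.

Apply Anderson's inequality to the center of $\mathcal C$ and let $\tau\to\infty$. This gives

$$\mathbb P(\|Vz\|>r)\le e^{-\ell}. \tag{15}$$

In particular, $r\gtrsim\sigma_0\sqrt\ell$.

Define the event $\mathcal E=\{\mathcal C\subset\mathbb B(\hat\theta,2r)\}$, which does not involve $\beta$. By (3) and (15), it fails with probability at most $2e^{-\ell}$ under any mixture $\mathbb Q$ of reference laws.

For any law $\mathbb P$ of $y$, the data processing inequality gives

$$\mathbb P(\mathcal E^c)\log\{1/\mathbb Q(\mathcal E^c)\}\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log2.$$

Consequently,

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le\eta\ell/2\quad\Longrightarrow\quad\mathbb P(\mathcal E)\ge1-\eta. \tag{16}$$

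On $\mathcal E$, the region misses $\theta$ whenever $\|V\varepsilon\|>2r$.

**Lower bound: aligned errors.** Fix $|S|\le k$ with $D_S\ne0$. By (6) and (7), there is a vector $w$ supported on $S$ with $\|Mw\|=1$ and $\|Vw\|=\|D_S\|$. Let $w_j$ be its restriction to cluster $j$, and take

$$\beta=0,\qquad\varepsilon=z+\sqrt{\eta\ell}\sum_{j\in S}\xi_jw_j.$$

With probability at least $2^{1-k}$ the signs agree. Given their common value, $y=z\pm\sqrt{\eta\ell}\,w$. This law has divergence $\eta\ell/2$ from the reference law with mean $\pm\sqrt{\eta\ell}\,Pw$.

If $\sqrt{\eta\ell}\,\|D_S\|>3r$, then (15) and (16) show that the miss probability is at least $2^{1-k}(1-2\eta)>\alpha$. Hence $3r\ge\sqrt{\eta\ell}\,\|D_S\|$ for every $|S|\le k$. Since $\sigma_k\le\sigma_0+\max_S\|D_S\|$, we obtain $r\gtrsim_\alpha\sigma_k\sqrt\ell$.

**Lower bound: altered variances.** Take $\Sigma_1$ from (13). Put $u=\eta/5$ and $\Sigma=(1-u)I+u\Sigma_1$. The law $\mathcal N(0,\Sigma)$ satisfies Assumption 1.

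Let $e_i\ge-1$ be the eigenvalues of $E_1+E_2$. Under the prior above, $y$ has law $\mathcal N(0,\Sigma+\tau^2P)$, and the reference mixture is $\mathcal N(0,I+\tau^2P)$. After whitening by $I+\tau^2P$, the first covariance tends to $M\Sigma M+P$ as $\tau\to\infty$. The divergence therefore tends to

$$\frac12\sum_i\{ue_i-\log(1+ue_i)\}.$$

Take diagonals in an eigenbasis of $E_1+E_2$. Then $e_i=a_i+b_i$, with $\sum_i a_i^2\le\ell$ and $\sum_i|b_i|\le\ell$. For $x=x_1+x_2\ge-1/2$,

$$x-\log(1+x)\le\min\{x^2,|x|\}\le4x_1^2+2|x_2|.$$

The limiting divergence is thus at most $(2u^2+u)\ell<\eta\ell/2$, so (16) applies for large $\tau$. Validity, averaged over the prior, gives

$$\mathbb P(\|V\varepsilon\|\le2r)\ge1-\eta-\alpha\ge3\eta.$$

On the other hand, $\mathbb E\|V\varepsilon\|^2\ge u\,\omega(\ell)^2$. Lemma 5 gives $3\eta\le2\sqrt e\,r/\{\sqrt u\,\omega(\ell)\}$. Hence $r\gtrsim_\alpha\omega(\ell)$, which completes the proof. ∎

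### C.3 Proofs of Corollary 1 and Theorem 5

**Corollary 1.** Let $M_{j\cdot}$ consist of the rows of $M$ in cluster $j$. Equations (6) and (7) give $D_{\{j\}}=-V_jM_{jj}^{-1}M_{j\cdot}$. The jackknife matrix $B$ therefore satisfies

$$\operatorname{tr}B\le\|V\|_F^2/\delta,\qquad\|B\|\le\sigma_0^2/\delta^2,\qquad\|B\|_F^2\le\|B\|\operatorname{tr}B.$$

Thus $\|V\|_F\le\omega(\ell)\lesssim_\delta\|V\|_F+\sigma_0\sqrt\ell$, and Theorem 4 gives the stated order. The upper-bound argument of Appendix C.2, applied with this $B$, shows that the jackknife version attains it. ∎

**Theorem 5.** For the upper bound, let $B$ attain $\omega_+^2$ and let $(d_S)$ be any family in the definition of $W_k$. The seminorm

$$\Gamma(x)=\max\Big\{\max_{|S|\le k}|d_S^\top x|,\ (x^\top Bx)^{1/2}\Big\}$$

depends only on $Mx$ and satisfies (C1)–(C3). By Proposition 1, $t\Gamma$ is a valid half-width for some $t$ depending only on $\alpha$. Take expectations and minimize over $(d_S)$.

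For the lower bound, let $N$ be valid and put $\rho=\mathbb EN(Mz)$. Suppose a $k$-sparse $w$ had $|v^\top w|>N(Mw)$. Randomizing its cluster signs would give miss probability at least $2^{1-k}>\alpha$. So $|v^\top w|\le N(Mw)$ for every $k$-sparse $w$.

By the Hahn–Banach theorem, the restriction of $-v^\top$ to vectors supported on $S$ extends to a functional $d_S^\top$ with $|d_S^\top x|\le N(Mx)$ for all $x$. This bound forces $X^\top d_S=0$. Hence $\rho\ge W_k$.

Finally, take $\varepsilon\sim\mathcal N(0,\Sigma_+)$ from (14). Jensen's inequality gives $\mathbb EN(M\varepsilon)\le\rho$. For any $K>0$, validity and Markov's inequality give

$$1-\alpha\le\mathbb P\{|v^\top\varepsilon|\le N(M\varepsilon)\}\le\frac1K+\frac{K\rho}{\omega_+}.$$

The choice $K=2/(1-\alpha)$ yields $\rho\ge(1-\alpha)^2\omega_+/4$. ∎

## D Auxiliary Lemmas

In this section, $C$ is an absolute constant.

**Lemma 2** (Kleitman, 1970; for general norms, Bollobás, 1986, §4). *Let $\Gamma$ be a seminorm with $\Gamma(w_j)>1$ for $j=1,\dots,h$. For every $c$,*

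$$\mathbb P\Big\{\Gamma\Big(c+\sum_{j\le h}\xi_jw_j\Big)\le1\Big\}\le2^{-h}\binom h{\lfloor h/2\rfloor}\le h^{-1/2}.$$

The seminorm case follows from the norm case by passing to the quotient by the kernel.

**Lemma 3.** *Let $Q$ be a multilinear polynomial of degree at most two in independent uniform signs, with variance $s^2>0$. Suppose that, for each $j$, the squared coefficients of the monomials containing $\xi_j$ sum to at most $\iota^2$. Then*

$$\mathbb P(|Q|\le1)\le C\{s^{-1/2}+(\iota/s)^{1/8}\}.$$

*Proof.* Let $\tilde Q$ be the same polynomial in independent standard Gaussian variables. Theorem 2.1 of Mossel, O'Donnell and Oleszkiewicz (2010) bounds the Kolmogorov distance between $Q$ and $\tilde Q$ by $C(\iota^2/s^2)^{1/16}$. Theorem 8 of Carbery and Wright (2001) gives $\mathbb P(|\tilde Q|\le1)\le C(\mathbb E\tilde Q^2)^{-1/4}\le Cs^{-1/2}$. ∎

**Lemma 4** (Hanson–Wright; Rudelson and Vershynin, 2013). *Let the $\varepsilon_i$ be independent with $\mathbb Ee^{s\varepsilon_i}\le e^{s^2/2}$ for all $s$. For fixed matrices $B,F$ and $x>0$, each of the following holds with probability at least $1-2e^{-x}$:*

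$$|\varepsilon^\top B\varepsilon-\mathbb E\varepsilon^\top B\varepsilon|\le C(\sqrt x\,\|B\|_F+x\|B\|),\qquad\|F\varepsilon\|\le C(\|F\|_F+\sqrt x\,\|F\|).$$

**Lemma 5.** *If $Y$ is a centered Gaussian vector with $\mathbb E\|Y\|^2=m>0$, then $\mathbb P(\|Y\|\le r)\le r\sqrt{e/m}$ for all $r>0$.*

*Proof.* Diagonalizing the covariance gives $\mathbb Ee^{-s\|Y\|^2}\le(1+2sm)^{-1/2}$ for $s\ge0$. Apply Markov's inequality with $s=1/(2r^2)$. ∎
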